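# Optimal Algorithms for Learning to Play Contract When Experiments Can Be Fatal

Claude

*Autonomous unpublished manuscript*

## 1 Introduction

A player who faces a computationally bounded adversary in a repeated game can hope to discover the adversary's strategy and then exploit it. Gilboa and Samet [9] and Fortnow and Whang [7] studied this problem for finite automata. Freund, Kearns, Mansour, Ron, Rubinfeld and Schapire [8] extended it to new classes of adversaries, concentrating on the game of *contract*, which pays the learner only when both sides play 1. Their *past sacrifice* adversary plays 1 exactly when the learner passed up a payoff $s$ rounds earlier, for some $s$ in a hidden set $S$. They gave an efficient algorithm that earns half of the optimal payoff against every such adversary. They also observed that an attempt to learn more about $S$ might end the adversary's cooperation forever.

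Here we ask how much payoff is *necessarily* lost because experiments can be fatal, and we determine the answer exactly.

To see the difficulty, compare $S=\{1,2\}$ with $S=\{1,\dots,100\}$. The optimal payoffs are $1/2$ and $99/100$. The two adversaries behave identically until the learner takes two payoffs in a row, and after that the first one never cooperates again. The situation is different if the learner knows that $3\in S$ and $2\notin S$. A sacrifice made two rounds before a test does not affect the outcome of the test, but it keeps the game alive. We show that one known "hole" of this kind suffices to identify all of $S$ without risk.

Our results fall into three parts. In Section 3 we describe everything that a learner can achieve against past sacrifice adversaries: for each value of $\gcd(S)$, every algorithm is dominated by a mixture of algorithms from one explicit sequence. It follows that, as the history length grows, the factor $1/2$ is optimal for deterministic algorithms and for algorithms that must succeed with high probability. In expectation one can do better. **The optimal competitive ratio is $6/\pi^2$, and a polynomial-time algorithm attains it.** If the learner is told $|S|$, every ratio below 1 is attainable in polynomial time.

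In Section 4 we let the adversary apply an arbitrary monotone function to the past sacrifices. The optimal ratio is $\Theta(1/r^2)$ for functions of $r$ variables, and $\Theta(1/k)$ for adversaries that demand $k$ sacrifices. These guarantees do not depend on the history length. Deterministic algorithms have no such guarantee even for $k=2$.

In Section 5 we turn to the linear statistical adversaries of [8]. That paper gives a near-optimal learner for the case of two statistics and remarks that the general case is similar. We show that the general case admits no near-optimal learner. The unavoidable additive loss is $0.5671\ldots$, the solution of $\omega=\ln(1/\omega)$.

We know of no earlier improvement on the factor $1/2$ in this model, and of no earlier limit on such improvements. Banerjee and Peng [1] obtained higher payoffs against some contract adversaries by giving the learner additional domain knowledge. Johari and Schmit [10] studied a user who leaves once a single hidden threshold is crossed. Randomizing against a hidden threshold is familiar from online search [6] and from pricing without priors [2], and our final optimizations in Sections 3 and 5 are calculations of that kind. The new step is to show that the learning problem reduces to the choice of such a threshold.

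## 2 Models and Definitions

In each round $1,2,\dots$ of contract, the learner and the adversary simultaneously choose bits, and both bits are then revealed. A round is *open* if the adversary plays 1, and *closed* otherwise. An open round is *paid* if the learner plays 1, and is a *sacrifice* if the learner plays 0. All our adversaries are deterministic. We write $[m]=\{1,\dots,m\}$ and $g[m]=\{g,2g,\dots,mg\}$.

Let $PAYOFF_f^N(L)$ be the expected fraction of paid rounds among the first $N$ when algorithm $L$ plays against adversary $f$. Put
$$val(f)=\limsup_{N\to\infty}\ \max_L PAYOFF_f^N(L),\qquad U_f(L)=\liminf_{N\to\infty}PAYOFF_f^N(L).$$
Against a class of adversaries, $L$ is *$c$-competitive* if $U_f(L)\ge c\cdot val(f)$ for every $f$ in the class. It is *$\epsilon$-good* if $U_f(L)\ge val(f)-\epsilon$ for every $f$ in the class. The learner knows the class, including the history length $\ell$ where there is one. It is not given a horizon, and it may flip biased coins.

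We call $L$ *efficient* if its time in round $N$ is polynomial in $\ell$ and $N$, and if $PAYOFF^N_f(L)\ge U_f(L)-\eta$ once $N$ exceeds a polynomial in $\ell$ and $1/\eta$. Our negative results place no limit on computation.

For deterministic $L$, let $\overline U_f(L)=\limsup_N PAYOFF_f^N(L)$. Fixing the coins $\rho$ of a randomized algorithm $L$ gives a deterministic algorithm $L^\rho$, and Fatou's lemma gives
$$U_f(L)\le E_\rho\big[\overline U_f(L^\rho)\big].\tag{1}$$

We will use a quantity introduced by Newman [11]. A *cover* for a nonempty set $S\subseteq[\ell]$ is a periodic set $C\subseteq\mathbb Z$ with $C+S=\mathbb Z$. The *covering density* $\tau(S)$ is the least density of a cover. This minimum is attained by a cover that can be computed from $S$ [3, Theorem 5.1]. If $|S|=r$, then clearly $\tau(S)\ge1/r$.

Two covers can be found in polynomial time. The greedy algorithm in $\mathbb Z_\ell$ finds one of density at most $H_r/r$, where $H_r=\sum_{i\le r}1/i$ [3, Theorem 3.1 and Corollary 3.2]. If $S$ has two elements at distance $a>0$, then $[a]+2a\mathbb Z$ is a cover of density $1/2$. This is the pattern used in [8].

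## 3 Games Against Past Sacrifice Adversaries

Let $\ell\ge2$ and let $S\subseteq[\ell]$ be nonempty. Against the adversary $f_S$, round $t$ is open if and only if round $t-s$ was a sacrifice for some $s\in S$. As in [8], play begins with a single sacrifice, at round 0. We write $g=\gcd(S)$. Only multiples of $g$ can be open.

We call the history *flooded* if every multiple of $g$ among the last $\ell$ rounds was a sacrifice. Freund et al. showed that playing 0 for long enough after a sacrifice floods the history. In fact $\ell^2$ rounds suffice. This follows from Schur's bound [4]: if $a_1<\dots<a_r$ are positive integers with gcd 1, then every integer that is at least $(a_1-1)(a_r-1)$ is a nonnegative integer combination of them.

### 3.1 The Achievable Payoffs

For an integer $K\ge2$, define
$$u_K(S)=\begin{cases}0&\text{if }S=g[m]\text{ for some }m<K,\\ (1-1/K)/g&\text{if }g[K]\subseteq S,\\ val(f_S)&\text{otherwise.}\end{cases}$$
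These are the payoffs of a learner who bets that $S$ is not a progression $g[m]$ with fewer than $K$ terms. Our first theorem says that some such bet is unavoidable, and that nothing else need be lost.

**Theorem 3.1** *(a) For every $K\ge2$ there is a deterministic algorithm $L_K$ whose payoff against each $f_S$ converges to $u_K(S)$.*

*(b) For every deterministic algorithm $L$ and every $g$, there is a $K\ge2$ such that $\overline U_{f_S}(L)\le u_K(S)$ for all $S$ with $\gcd(S)=g$.*

**Proof:** We begin by finding the optimal payoff.

**Lemma 3.2** *We have $val(f_S)=(1-\tau(S/g))/g$. From a flooded history, a learner who knows $g$ and a cover for $S/g$ of density $d$ can earn payoff $(1-d)/g$.*

**Proof:** By ignoring the rounds that are not multiples of $g$, we may assume $g=1$. Starting from a flooded history, let the learner play 0 exactly in the rounds that belong to the cover. By induction every round is open, so the payoff is $1-d$.

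Conversely, consider any play of $N$ rounds, of which $P$ are paid. Let $A$ be the set of sacrifices, including round 0, and let $Z$ be the set of closed rounds. Fix $s\in S$ and put $C=A\cup(Z-s)$. The open rounds lie in $A+S$, so $C+S\supseteq[N]$. Thus $C+N\mathbb Z$ is a cover, and
$$\tau(S)N\le|A|+|Z|=N+1-P.$$
□(Lemma 3.2)

In particular, $val(f_S)\le(1-1/|S|)/g$, with equality when $S=g[m]$.

A *hole* is a positive multiple of $g$ that is smaller than $\max S$ and does not belong to $S$.

**Lemma 3.3** *From a flooded history, a learner who knows $g$ and one hole can identify $S$ and return to a flooded history in $O(\ell^3)$ rounds.*

**Proof:** Again assume $g=1$. Let $j$ be the hole and let $M=\max S$. We first find $M$. Suppose that we know $M\ge y$ for some $y>j$, as we do initially for $y=j+1$. Renumber the rounds so that the history is flooded after round 0. In rounds $1,\dots,y+1$ play 1, except in round $a=y+1-j$, where we play 0.

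Since $1\le a\le M$, round $a-M$ was a sacrifice. Hence round $a$ is open, and it is a sacrifice too. It cannot open round $y+1$, because $j\notin S$. Therefore round $y+1$ is open if and only if $M\ge y+1$.

Whatever the outcome, round $a+M$ comes after round $y+1$ and will be open. So we can flood the history again by playing 0 for $\ell+\ell^2$ rounds. Repeating the test with increasing $y$ determines $M$ in at most $\ell$ tests.

Now renumber so that round 0 is a sacrifice just made. Play 0 in rounds $M$ and $2M$, and play 1 in all other rounds up to $2M$. Both of these rounds are sacrifices, and the open rounds in $(M,2M]$ are exactly those of $M+S$. This reveals $S$, and we flood once more. □(Lemma 3.3)

We can now describe $L_K$. Let $i_1<i_2<\cdots$ be the elements of $S$. The first phase lasts until the learner makes a sacrifice, so during this phase the open rounds are exactly the elements of $S$. The algorithm plays 1 up to and including the first open round, which is $i_1$. After that it plays 1 in round $ki_1$, for $2\le k<K$, provided that rounds $i_1,2i_1,\dots,(k-1)i_1$ were all open. In every other round it plays 0.

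If $S=g[m]$ with $m<K$, this phase never ends and the payoff tends to 0. Otherwise the phase ends in round $i_k$, where $k$ is the least index such that $k=K$ or $i_k\ne ki_1$. The algorithm then plays 0 for $\ell^2$ rounds. This floods the history, and it reveals $g$ as the gcd of the open rounds. There are two cases.

- If $\{i_1,\dots,i_k\}=g[k]$, then $k=K$. This case occurs exactly when $g[K]\subseteq S$. The algorithm uses the cover $K\mathbb Z$ for $S/g$ and earns $(1-1/K)/g$.
- Otherwise the algorithm knows a hole below $i_k$. It identifies $S$ by Lemma 3.3 and uses an optimal cover, earning $val(f_S)$.

This proves (a).

For (b), let $K$ be the least positive integer such that $gK\le\ell$ and $L$ makes infinitely many sacrifices against $f_{g[K]}$. If there is none, let $K=\ell+1$. Against $f_{g[m]}$ with $m<K$, only finitely many rounds are open, so the payoff tends to 0.

Against $f_{g[K]}$, consecutive sacrifices are at most $gK$ apart. Hence every positive multiple of $g$ is open, and the limiting payoff is at most $(1-1/K)/g$. If $g[K]\subseteq S$ and $\gcd(S)=g$, the additional elements of $S$ cannot open any additional round. By induction, the play against $f_S$ is then identical to the play against $f_{g[K]}$.

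For the remaining sets, the bound $val(f_S)$ is trivial. Finally, if $K=1$, the bounds just obtained are at most $u_2(S)$, so we may take $K=2$. □(Theorem 3.1)

### 3.2 The Optimal Competitive Ratio

Let $\zeta_\ell=\sum_{j=1}^{\ell-1}1/j^2$, which increases to $\pi^2/6$.

**Theorem 3.4** *Consider contract against the past sacrifice adversaries of history length $\ell$.*

*(a) The largest $c$ for which there is a $c$-competitive algorithm is $1/\zeta_\ell$. The smallest $\epsilon$ for which there is an $\epsilon$-good algorithm is $(\zeta_\ell-1)/2$.*

*(b) There is an efficient $6/\pi^2$-competitive algorithm, and an efficient $(\pi^2/12-1/2)$-good algorithm.*

*(c) The best ratio of a deterministic algorithm is $\ell/(2\ell-2)$. No randomized algorithm achieves a larger ratio with probability greater than $1/2$ against each adversary.*

**Proof:** We first prove the negative statements. Given $L$, apply Theorem 3.1(b) with $g=1$ to each $L^\rho$, and let $p_K$ be the probability of obtaining $K$. Put $P_1=0$ and $P_m=\sum_{K=2}^m p_K(1-1/K)$. By (1), $L$ earns at most $P_m$ against $f_{[m]}$, whose value is $1-1/m$. Moreover,
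$$1\ \ge\ \sum_{K=2}^{\ell}p_K\ =\ \sum_{K=2}^{\ell}\frac{K}{K-1}\,(P_K-P_{K-1}).$$
Since $K/(K-1)$ is positive and decreasing, the right side is increasing in each of $P_2,\dots,P_\ell$. Substituting $P_m\ge c(1-1/m)$ gives $1\ge c\,\zeta_\ell$. Substituting $P_m\ge1-1/m-\epsilon$ for $m\ge2$ gives $1\ge\zeta_\ell-2\epsilon$.

For (c), a positive payoff against $f_{[2]}$ requires $K=2$, while a payoff above $1/2$ against $f_{[\ell]}$ requires $K\ne2$. These events cannot both have probability greater than $1/2$. The ratio is therefore at most $(1/2)/(1-1/\ell)$, which $L_2$ attains.

For the positive part of (a), we use the identity
$$\sum_{K=2}^{m}\frac{1-1/K}{(K-1)^2}=1-\frac1m\tag{2}$$
to show that every $S$ satisfies
$$\sum_{K=2}^{\ell}\frac{u_K(S)}{(K-1)^2}\ \ge\ val(f_S).\tag{3}$$
For a progression $S=g[m]$, this is just (2). For any other $S$, let $v=g\cdot val(f_S)\le1-1/\ell$. Then for $K\le\ell$,
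$$g\,u_K(S)\ \ge\ \min(v,\,1-1/K)\ \ge\ v\,\frac{1-1/K}{1-1/\ell},$$
and (3) follows from (2) with $m=\ell$. So running $L_K$ with probability $1/(\zeta_\ell(K-1)^2)$, for $2\le K\le\ell$, is $1/\zeta_\ell$-competitive.

For the additive bound, use probability $1/(K-1)^2$ for $3\le K\le\ell$, and probability $2-\zeta_\ell$ for $K=2$. If $g[2]\not\subseteq S$, every $L_K$ earns $val(f_S)$. Otherwise $u_2(S)\le1/2$, and by (3) the loss is at most $(\zeta_\ell-1)/2$.

It remains to prove (b). The only inefficient part of $L_K$ is its use of an optimal cover. We replace this by a cover of density $d\le\min(1/2,H_r/r)$, where $r=|S|\ge2$. Play then becomes periodic after $O(\ell^3)$ rounds, with polynomial period. We use the two distributions above with $K$ ranging over all integers $K\ge2$ and with $\pi^2/6$ in place of $\zeta_\ell$. (All values $K>\ell$ give the same behavior.)

Nothing changes for progressions, so suppose that $S$ is not one. Let $m\ge0$ be the largest integer with $g[m]\subseteq S$.

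If $m\le1$, every choice of $K$ earns $(1-d)/g$. For $r\le5$ we use $d\le1/2$, and for $r\ge6$ we use $d-1/r\le(H_r-1)/r<1/4$. In both cases
$$1-d\ge\tfrac58(1-1/r)\qquad\text{and}\qquad d-1/r\le0.3.$$
These bounds suffice, since $5/8>6/\pi^2$ and $0.3<\pi^2/12-1/2$.

If $m\ge2$, it is enough to prove (3) for the new payoffs, with the sum extended to infinity. By convexity, $\sum_{j\ge m}1/j^2\ge z$, where $z=1/m+1/(2m^2)\le5/(4m)$. So $g$ times the sum in question is at least
$$1-\frac1m+(1-d)z=1+\frac1{2m^2}-dz.$$
We have $H_r\le1.1\sqrt r$, by inspection for $r\le3$ and by induction using $1/r\le\sqrt r-\sqrt{r-1}$ for $r\ge4$. Hence
$$dz\ \le\ \frac{1.1}{\sqrt r}\cdot\frac5{4m}\ \le\ \frac{\sqrt2}{m\sqrt r}\ \le\ \frac1{2m^2}+\frac1r,$$
where the last step is the inequality of arithmetic and geometric means. The sum is therefore at least $(1-1/r)/g\ge val(f_S)$. □(Theorem 3.4)

Freund et al. noted that knowing $|S|$ permits a higher payoff. In fact it removes the loss almost entirely, even for efficient algorithms.

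**Theorem 3.5** *For every fixed $c<1$, each $L_K$ has an efficient version that earns at least $c\,u_K(S)$. In particular, there is an efficient deterministic $c$-competitive algorithm if the learner is told $|S|$, or is told that $S$ is not of the form $g[m]$.*

**Proof:** The second statement follows from the first, with $K=\max(2,|S|)$ and $K=\ell+1$ respectively. For the first, assume $g=1$ and $r=|S|\ge2$. Since $\tau(S)\le1/2$, it suffices to find, in polynomial time for each fixed $\eta>0$, a cover of density at most $\tau(S)+3\eta$. If $H_r/r\le\eta$, the greedy cover will do. Otherwise $r$ is bounded in terms of $\eta$, and we use ball growing, as in [12].

Let $n=\lceil\ell/\eta\rceil$. Some interval of $n+\ell$ integers contains at most $\tau(S)(n+\ell)$ points of an optimal cover. These points cover $n$ consecutive integers, so there is a set $C^*\subseteq\mathbb Z_n$ with $C^*+S=\mathbb Z_n$ and $|C^*|\le(\tau(S)+\eta)n$.

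Join two points of $\mathbb Z_n$ if they differ by an element of $S$. A ball of radius $R$ in this graph has at most $(2R+1)^r$ points. Choose a vertex, and take the least $R$ for which its ball of radius $R+1$ is at most $1+\eta$ times as large as its ball of radius $R$. Then $(1+\eta)^R\le(2R+1)^r$, so $R$ is bounded in terms of $\eta$. Call the smaller ball a *piece*, put the rest of the larger ball into a set $D$, delete the larger ball, and repeat in the remaining graph. At the end, $|D|\le\eta n$, the pieces have bounded size, and no edge joins two pieces.

For each piece $Q$, find by exhaustive search a smallest $C_Q\subseteq Q$ with $C_Q+S\supseteq Q\setminus(D+S)$. The set $C^*\cap Q$ is a candidate, so $\sum_Q|C_Q|\le|C^*|$. For any $s\in S$, the union of $D$, $D-s$ and the sets $C_Q$ gives the required cover. □(Theorem 3.5)

## 4 Games Against Monotone Sacrifice Adversaries

Let $x_i=1$ if the round played $i$ rounds ago was a sacrifice, and $x_i=0$ otherwise. A *monotone sacrifice adversary* plays $F(x_1,\dots,x_\ell)$ for a monotone boolean function $F$. It has *order $r$* if $F$ depends on at most $r$ variables. It is a *$k$-threshold adversary* if it plays 1 exactly when $\sum_{i\in S}x_i\ge k$, for some set $S\subseteq[\ell]$ of any size.

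A single initial sacrifice may no longer open any round. In this section we therefore let all rounds before round 1 be sacrifices.

Here the best ratio is achieved, up to a constant factor, by an algorithm that ignores the adversary's actions altogether. It spreads its attempts at payoff by a random linear hash function, in the manner of Carter and Wegman [5].

**Theorem 4.1** *There is an efficient $1/(6r^2)$-competitive algorithm against the monotone sacrifice adversaries of order $r$. There is an efficient $1/(96k)$-competitive algorithm against the $k$-threshold adversaries.*

**Proof:** Suppose that $F$ vanishes on an input with at most one zero. Then $F\le x_i$ for some $i$, each residue class modulo $i$ contains at most one paid round, and the value is 0. So assume otherwise, and let $S$ be the set of relevant indices.

Fix the least prime $p>\max(\ell,2)$. For $0<\delta<1$, the strategy $R_\delta$ sets $h=\lceil\delta p\rceil$, picks $a\in[p-1]$ uniformly, and plays 1 in round $t$ if and only if $(at\bmod p)<h$. If no round is ever closed, it earns at least $\delta$.

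Say that distinct $s,s'\in S$ *collide* if $a(s-s')$ is congruent modulo $p$ to one of $\pm1,\dots,\pm(h-1)$. This has probability at most $2(h-1)/(p-1)\le3\delta$. In the first closed round, if there is one, the indices $s\in S$ with $x_s=0$ all point to rounds in which the learner played 1. Any two of them therefore collide.

For order $r$, take $\delta=1/(3r^2)$. With probability at least $1/2$ no pair collides, so the expected payoff is at least $1/(6r^2)$.

For threshold $k$, let $r=|S|$, $j=r-k\ge1$ and $\sigma=j/r\ge1/(k+1)$. Each open round needs $k$ sacrifices, and each sacrifice contributes to at most $r$ rounds. So $n$ open rounds include at least $kn/r-\ell$ sacrifices, and the value is at most $\sigma$.

A first closed round requires $\binom{j+1}2\ge j^2/2$ colliding pairs. By Markov's inequality, this has probability at most $3\delta/\sigma^2$. Choose $i\in\{1,\dots,\lceil\log_2(k+1)\rceil\}$ with probability proportional to $2^i$, and run $R_\delta$ with $\delta=4^{-i}/6$. Each $i$ has probability at least $2^i/(4k)$. The value of $i$ with $\sigma/2<2^{-i}\le\sigma$ alone contributes
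$$\frac{2^i}{4k}\cdot\frac12\cdot\frac{4^{-i}}6\ \ge\ \frac{\sigma}{96k}$$
to the expected payoff. □(Theorem 4.1)

**Theorem 4.2** *There is a constant $C$ such that, for every $r$ and $k$ and all sufficiently large $\ell$, no algorithm has ratio above $C/r^2$ against the monotone sacrifice adversaries of order $r$, or above $C/k$ against the $k$-threshold adversaries. For $\ell>k\ge2$, no deterministic algorithm has ratio above $(k+1)/\ell$ against the $k$-threshold adversaries.*

**Proof:** The plan is to construct adversaries for which every informative experiment is fatal. Say that an adversary *forbids* a set $D$ of positive integers if the following two conditions hold.

1. Every round is open as long as the learner has not played 1 in two rounds whose distance is in $D$.
2. Once the learner has done so, all sufficiently late rounds are closed.

For a deterministic learner, let $B$ be the set of rounds in which it plays 1 when every round is open, and let $\delta$ be the upper density of $B$. Against an adversary that forbids $D$, the learner has $\overline U=\delta$ if $B-B$ is disjoint from $D$, and $\overline U=0$ otherwise.

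For the randomized bounds we may assume that $r$ and $k$ are large. Fix $n$ and put $\lambda=\lfloor\sqrt\ell\rfloor$. Choose $s_1,\dots,s_n\in[\lambda]$ and $t_1,\dots,t_n\in[2\lambda]$ uniformly and independently.

**Lemma 4.3** *If $B$ has upper density $\delta$, then*
$$\delta\cdot\Pr\big[\,t_j-s_i\notin B-B\text{ for all }i,j\,\big]=O(1/n^2),$$
*with an absolute implied constant.*

**Proof:** Assume $\delta>0$. For some $b\in B$, the set $B_0=(B-b)\cap[0,\lambda)$ has at least $\delta\lambda$ elements. Let $V_i=B_0+\{s_1,\dots,s_i\}\subseteq[2\lambda]$, with $V_0$ empty. Call step $i$ *successful* if $|V_{i-1}|>\lambda/4$ or $|V_i|\ge|V_{i-1}|+|B_0|/2$.

When $|V_{i-1}|\le\lambda/4$, the expected size of $(B_0+s_i)\cap V_{i-1}$ is at most $|B_0|/4$. So each step succeeds with conditional probability at least $1/2$. By Hoeffding's inequality, at least $n/4$ steps succeed, except with probability $e^{-n/8}$. In that case $|V_n|\ge\min(\lambda/4,\ n\delta\lambda/8)$.

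The event in the lemma requires every $t_j$ to miss $V_n$. Its probability is therefore at most $2e^{-n/8}+e^{-\delta n^2/16}$, and $\delta e^{-\delta n^2/16}\le16/n^2$. □(Lemma 4.3)

To show that our adversaries have large value, we use a standard form of Kronecker's argument. Let $z=(1,\ell,s_1,\dots,s_n,t_1,\dots,t_n)$.

**Lemma 4.4** *Let $O$ be a nonempty open subset of $(\mathbb R/\mathbb Z)^{2n+2}$. With probability tending to 1 as $\ell\to\infty$, there is an irrational $\alpha$ with $\alpha z\in O$.*

**Proof:** By uniform approximation, there is a real trigonometric polynomial $\phi$ that has positive mean and is negative outside $O$. With probability tending to 1, $z$ is orthogonal to none of its finitely many nonzero frequencies. Then $\int_0^1\phi(\alpha z)\,d\alpha$ equals the mean of $\phi$, so $\alpha z\in O$ for a nonempty open set of $\alpha$. □(Lemma 4.4)

Note that if $d\alpha$ is at distance more than $\gamma$ from the integers for every $d\in D$, then an adversary that forbids $D$ has value at least $\gamma$. The learner simply plays 1 in round $t$ when the fractional part of $t\alpha$ is below $\gamma$.

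*Order $r$.* Let $n=\lfloor(r-2)/4\rfloor$ and
$$F=(x_1\vee x_2)\wedge\bigwedge_{i,j}\big[(x_{s_i}\vee x_{t_j})\wedge(x_{s_i+1}\vee x_{t_j+1})\big].$$
Condition on the existence of an irrational $\alpha$ such that, modulo 1, $\alpha$ and every $t_j\alpha$ lie in $(3/8,5/8)$ and every $s_i\alpha$ lies in $(-1/8,1/8)$. In particular $s_i\ne t_j$ for all $i,j$.

This adversary forbids $D=\{1\}\cup\{|t_j-s_i|:i,j\in[n]\}$. Condition 1 holds by induction on the rounds. For condition 2, the first clause ensures that two consecutive non-sacrifices close all later rounds. Non-sacrifices in rounds $y-s_i$ and $y-t_j$ close both $y$ and $y+1$, with the same result. By the choice of $\alpha$, the value is at least $1/4$.

*Threshold $k$.* Write $k+1=8n+b+3$ with $2\le b\le9$. Let $T=\{s_1,\dots,s_n,t_1,\dots,t_n\}$ and
$$S=\{1,2\}\cup\{\ell-b,\dots,\ell\}\cup\bigcup_{t\in T}\{t,\ t+1,\ \ell-t-1,\ \ell-t\}.$$
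Each of the $k+1$ listed elements is an integer linear form in $z$. Let $q=8n+21$. At the point $\frac1q(1,0,11,13,\dots,4n+9)$, these forms take distinct multiples of $1/q$ modulo 1. Let $O$ be a neighborhood of this point on which their values remain more than $1/(2q)$ apart, and condition on the conclusion of Lemma 4.4. Then the listed elements are distinct, so $|S|=k+1$. A round is thus closed exactly when $x_s=0$ for at least two indices $s\in S$.

We claim that this adversary forbids the set $D$ of all positive differences of elements of $S$. Condition 1 again holds by induction. Since $1,2\in S$, two consecutive non-sacrifices again close all later rounds. Now suppose that the learner plays 1 in rounds $y-s$ and $y-s'$, where $s<s'$ are in $S$. Then round $y$ is closed. Since $s\ne\ell$, the definition of $S$ shows that one of the following holds.

- We have $s+1\in S$. Then round $y+1$ is closed, through the indices $1$ and $s+1$.
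- Both $\ell-s$ and $\ell-s+1$ are in $S$. Then round $y'=y+\ell-s$ is closed, through the indices $\ell-s$ and $\ell$. So is round $y'+1$, through the indices $1$ and $\ell-s+1$.

Either way two consecutive rounds are closed, which proves the claim. By the choice of $O$, the value is at least $1/(2q)=\Omega(1/k)$.

In both constructions, $D$ contains every $|t_j-s_i|$, and for large $\ell$ we have conditioned on an event of probability at least $1/2$. By (1) and Lemma 4.3, every algorithm has $U_f(L)=O(1/n^2)$ on average over the adversary, and hence for some adversary. Dividing by the values gives the ratios $O(1/r^2)$ and $O(1/k)$.

Finally, let the learner be deterministic and let $\ell>k\ge2$. If the elements of $B$ are all at least $\ell$ apart, the learner earns at most $1/\ell$ against $S=[k+1]$, whose value is $1/(k+1)$. Otherwise let $y$ be the least element of $B$ such that $y-d\in B$ for some $1\le d<\ell$. Take $S=[k]\cup\{\max(d,k)+1\}$, which has positive value and contains $1$, $2$ and $d+1$. All rounds up to $y$ are open, so the learner plays 1 in rounds $y-d$ and $y$. Every later round is then closed. □(Theorem 4.2)

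## 5 Games Against Statistical Adversaries

Let $p_{ab}$ be the fraction of past rounds in which the learner played $a$ and the adversary played $b$. A *linear statistical adversary* [8] plays 1 when these statistics satisfy a linear inequality. After the first round they sum to 1, so the constant term can be absorbed into the coefficients. We therefore specify such an adversary by its first action and by weights $w_{ab}$. In later rounds it plays 1 if and only if $\sum w_{ab}p_{ab}>0$. (If the statistics start at zero, as in [8], either first action is obtained by adding a suitable constant to all the weights and to the right side.)

Equivalently, the adversary keeps a *score* $X$, adds $w_{ab}$ to it after each round with actions $(a,b)$, and plays 1 when $X>0$. We consider integer weights of absolute value at most $W$, where $W\ge2$. Let $\omega=0.5671\ldots$ be the solution of $\omega=\ln(1/\omega)$. We make no claim of efficiency in the following theorem.

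**Theorem 5.1** *There is an $\omega$-good algorithm for playing contract against the linear statistical adversaries with weights bounded by $W$. No algorithm is $\epsilon$-good for $\epsilon<\omega-1/W$, and none is $c$-competitive for $c>1/\ln W$.*

**Proof:** For the negative statements we use adversaries with first action 1 and $w_{00}=w_{10}=-1$. Against these, a closed round is followed only by closed rounds.

The adversary with $w_{11}=1$ and $w_{01}=-1$ has value 1, but a first move of 0 is fatal. So an $\epsilon$-good algorithm begins with 0 with probability at most $\epsilon$.

Next take $w_{01}=i$ and $w_{11}=i-W$, where $i\in[W]$. This adversary cooperates as long as $p_{11}<i/W$. Its value is $i/W$, and a first move of 1 is fatal. For fixed coins, let $x$ be the supremum of $p_{11}$ over time when every round is open. For $\theta\in[0,1]$, define
$$P(\theta)=E\big[x\cdot\mathbf 1(x\le\theta\text{ and the first move is }0)\big].$$
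By (1), the algorithm earns at most $P(i/W)$ against this adversary. Since $x+x\int_x^1\theta^{-2}d\theta=1$ for $0<x\le1$, we have
$$\Pr[\text{the first move is }0]\ \ge\ P(1)+\int_0^1\frac{P(\theta)}{\theta^2}\,d\theta.$$
If $0<\eta\le1$ and $P(\theta)\ge c(\theta-\eta)$ for all $\theta\in[\eta,1]$, then the right side is at least $c\ln(1/\eta)$.

As $P$ is nondecreasing, a $c$-competitive algorithm satisfies this condition with $\eta=1/W$. Hence $c\ln W\le1$. An $\epsilon$-good algorithm with $\epsilon<\omega-1/W$ would satisfy it with $c=1$ and $\eta=\omega$. This would give $\epsilon\ge\ln(1/\omega)=\omega$, a contradiction.

For the positive statement, call an adversary *forgiving* if $h=\max(w_{00},w_{10})$ is positive.

**Lemma 5.2** *A learner who knows a forgiving adversary can earn its value starting from any history.*

**Proof:** Let $\gamma=\max(h,w_{01})$ and $\kappa=\max(0,-w_{11})$. We first show that the value is at most $\gamma/(\gamma+\kappa)$. This is trivial if $\kappa=0$. Otherwise, if round $N$ is the $n$th paid round, the score after it satisfies $-\kappa\le X\le\gamma(N-n)-\kappa n$, which gives the bound.

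To attain the bound, play the action of weight $h$ in closed rounds. In open rounds play 1, unless $\gamma>h$ and $X\le\kappa$, in which case play 0. If $\gamma>h$, the score eventually becomes positive and stays positive. So in either case, from some point on, every unpaid round raises $X$ by $\gamma$ and leaves it at most $\kappa+\gamma$. Every paid round lowers $X$ by at most $\kappa$. The limiting fraction of paid rounds is therefore at least $\gamma/(\gamma+\kappa)$. □(Lemma 5.2)

The algorithm picks a rate $x$. It takes $x=1$ with probability $1-\omega$, and spreads the remaining probability over $[\omega,1)$ with density $1/x$. Until the first closed round, it plays 1 in round $t$ if and only if $\lfloor xt\rfloor>\lfloor x(t-1)\rfloor$.

After a closed round, it selects a forgiving adversary of largest value among those consistent with the history, playing arbitrarily if there is none. It follows Lemma 5.2 until this hypothesis is contradicted, and then selects again. There are finitely many hypotheses. So if the true adversary $f$ is forgiving, this process settles on a hypothesis that is never contradicted and has value at least $val(f)$.

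Thus, against a forgiving $f$, the choice $x=1$ earns $val(f)$ whether or not a closed round occurs. The expected payoff is at least $(1-\omega)val(f)\ge val(f)-\omega$.

If $f$ is not forgiving, a closed round is followed only by closed rounds. The value is then 0, unless the first action is 1 and one of the following holds.

- We have $w_{11}>0$. Then the choice $x=1$ earns 1, and the expected payoff is at least $1-\omega$.
- We have $w_{11}\le0<w_{01}$. Then $f$ cooperates as long as $p_{11}<\theta$, where $\theta=w_{01}/(w_{01}-w_{11})$, and its value is $\theta$. Every rate $x<\theta$ earns $x$, so the expected payoff is at least $\theta-\omega$.

□(Theorem 5.1)
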